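\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Problem}{Problem}[section]
\newtheorem{Assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\Log}{Log}

\begin{document}

\title{Stochastic maximum principle for time-changed forward-backward systems with L\'evy noise and a state- and control-dependent clock}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a necessary stochastic maximum principle for time-changed forward-backward stochastic differential equations with L\'evy noise in which the time change is itself controlled. The operational time is the inverse of an increasing pure-jump process. Its jump kernel is of stable type, with order in a compact subinterval of $(0,1)$, and may depend smoothly on calendar time, the forward state and the control. We assume a convex control domain, continuously differentiable data with Lipschitz dynamics and at most quadratic costs, and controls with moments of all orders. Different controls can produce different operational horizons and mutually singular clocks. We compare them through a coupling, and show that optimality forces the marginal cost of a short trap to be at most proportional to its length. This gives meaning to an additional nonlocal term in the Hamiltonian. In a cash management problem where the order of a standard stable kernel is chosen from a nondegenerate interval, no constant order is optimal once the horizon exceeds $e^{-\gamma_{\rm E}}$, where $\gamma_{\rm E}$ is Euler's constant.
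\end{abstract}

\medskip
\noindent\textbf{AMS Subject Classification:} 93E20, 49K45, 60H10, 60K50

\section{Introduction}

A forward-backward control system pairs a state with a second process, such as a recursive utility, that is specified by its terminal value. On a convex control domain, optimal controls satisfy a first-order condition written with one forward and one backward adjoint equation. See Peng \cite{Peng} for Brownian noise and Shi and Wu \cite{ShiWu} for systems with jumps.

Trapping and intermittent activity are commonly modelled by running such equations on the inverse $E$ of a subordinator $D$; see \cite{Kob}. A jump of $D$ of size $\theta$ is a trap, which freezes the system for $\theta$ units of calendar time. In heterogeneous media the law of the traps depends on the position, and this leads to subdiffusions of variable order \cite{ST,Straka}.

Several maximum principles are available for time-changed systems. Nane and Ni \cite{NN} considered forward equations with time-changed L\'evy noise. Zhang and Chen \cite{ZC1,ZC2} treated forward equations driven by subdiffusions, allowing nonconvex control domains and, in \cite{ZC2}, any subordinator that is not compound Poisson. Hao, Shi and Zhang \cite{HSZ} studied fully coupled systems. The closest work is that of Chen, Ye and Chen \cite{CYC}, whose Theorem 3.1 is a necessary condition for forward-backward systems with L\'evy noise, an inverse $\alpha$-stable clock and a convex control domain. In all these principles the clock is given in advance, and neither the state nor the controller affects it. For a dynamic programming approach to controlled continuous time random walks, see \cite{KV}.

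We remove this restriction on the clock. With $\mathsf w_t=(t,\mathsf X_{t-},\mathsf v_t)$, the system is
\begin{equation}\label{cal}
\begin{cases}
d\mathsf X_t=f(E_t,\mathsf w_t)\,dE_t+\sigma(E_t,\mathsf w_t)\,dB_{E_t}+\int b(E_t,\mathsf w_t,z)\,\tilde N(dE_t,dz),\\
-d\mathsf Y_t=g(E_t,\mathsf w_t,\mathsf Y_t,\mathsf A_t,\mathsf r_t)\,dE_t-\mathsf A_t\,dB_{E_t}-\int\mathsf r_t(z)\,\tilde N(dE_t,dz)-d\mathsf L_t,\\
\mathsf X_0=x_0,\qquad \mathsf Y_T=\phi(\mathsf X_T).
\end{cases}
\end{equation}
Traps of length $\theta$ now occur at rate $\nu(\mathsf w_t,\theta)\,d\theta$ per unit of operational time, and $\mathsf L$ is a martingale generated by the traps. The model case is
\[
\nu(w,\theta)=\frac{\alpha(w)}{\Gamma(1-\alpha(w))}\,\theta^{-1-\alpha(w)},\qquad 0<\alpha_0\le\alpha(w)\le\alpha_1<1,
\]
where $\alpha$ has bounded continuous derivatives. There is no smallness condition on $\alpha_1-\alpha_0$ or on $T$. Under Assumptions \ref{A1} and \ref{A2}, Theorem \ref{main} shows that the necessary condition of \cite{CYC} holds once the term
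\begin{equation}\label{newterm}
\int_0^\infty K(\theta)\,\nu(w,\theta)\,d\theta
\end{equation}
is added to the Hamiltonian. Here $K(\theta)$ is the marginal cost of a trap of length $\theta$. The term enters both the adjoint equation and the maximum condition.

For point processes of finite intensity, terms like \eqref{newterm} are classical and come from Girsanov's theorem \cite[Chapter VII]{Bre}. Three obstacles arise here. First, stable subordinators of different orders have mutually singular laws, so no change of measure turns one clock into the other. Second, $K$ is a priori only square integrable against the infinite measure $\nu\,d\theta$, which does not make \eqref{newterm} converge. Third, the horizon $E_T$ is a control-dependent first passage time, and its variation is carried by rare events. For a stable clock, $E_{T+\rho}-E_T$ has mean of order $\rho$ but vanishes with probability tending to one. Thus fixed-horizon principles for controlled jumps, including the recent one of Ma, Meng and Tang \cite{MMT}, do not apply by adding $D$ to the state.

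We construct a coupling in which the perturbed clock rejoins the optimal one at the end of every long trap. The two horizons then coincide outside an event whose probability decays faster than any power of the perturbation. Moving jump sizes and compensating by a density goes back to Bismut \cite{Bis}, and forcing two processes to meet under a change of measure is familiar from \cite{ATW}. Our coupling also lets us vary the trap lengths while keeping the control process fixed. Optimality under these variations yields $K(\theta)=O(\theta)$ as $\theta\downarrow0$ (Theorem \ref{reg}).

The result is a first-order necessary condition, and the control domain is convex as in \cite{CYC}. Some technical hypotheses are stronger than there: controls have all moments, $\phi$ is deterministic, the data are differentiable in calendar time, and derivatives involving the jump variable obey pointwise bounds. We do not prove a general sufficiency theorem.

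Section 2 sets up the problem and its dual form in operational time. Section 3 constructs the coupling and proves the two theorems. Section 4 treats a cash management problem in which the order of the clock is a control.

\section{Problem formulation}

Let $(\Omega,\F,\PP)$ carry three independent noises: a $d$-dimensional Brownian motion $B$, a Poisson random measure $N$ with intensity $ds\,\Pi(dz)$, where $\Pi$ is $\sigma$-finite on $\R$, and a Poisson random measure $M$ on $(0,\infty)^2$ with intensity $ds\,d\zeta$. Let $(\F_s)$ be their augmented filtration, and let $\tilde N,\tilde M$ be the compensated measures. Every square integrable martingale is a constant plus integrals against $B$, $\tilde N$ and $\tilde M$. We call the last integrand its \emph{clock integrand}. The letter $s$ denotes operational time and $t$ calendar time.

We use the following notation.
\begin{itemize}
\item $\|\cdot\|_\mu$ is the norm of $L^\mu(\PP)$, and $\LL=\bigcap_{\mu<\infty}L^\mu(\PP)$.
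\item $\|\cdot\|$ is the norm of $L^2(\Pi)$ or of $L^2(d\zeta)$.
\item $\Log x=1+|\log x|$, so that $\Log(xy)\le\Log x\,\Log y$.
\item $C$ and $c$ are positive constants whose values may vary.
\end{itemize}

Let $\mathcal U$ be a nonempty convex subset of a Euclidean space, and write $w=(t,x,v)\in\R\times\R^n\times\mathcal U$. The backward variables are $y\in\R^m$, $a\in\R^{m\times d}$ and $r\in L^2(\Pi;\R^m)$. The functions $f,\sigma,b,g,l,\nu$ below are deterministic and jointly Borel. They may also depend on $s$, with bounds uniform in $s$, and we suppress that argument. Differentiability on $\mathcal U$ means differentiability on a neighbourhood of it.

\begin{Assumption}\label{A1}
There is a nonnegative $\varpi\in L^2(\Pi)\cap L^\infty(\Pi)$ for which the following hold.

(i) $f,\sigma,b$ are $C^1$ in $w$, with $|f_w|+|\sigma_w|\le C$ and $|b_w|\le\varpi(z)$. Also $|f|+|\sigma|\le C(1+|x|+|v|)$ and $|b|\le\varpi(z)(1+|x|+|v|)$.

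(ii) $g$ and $l$ are continuously Fr\'echet differentiable in $(w,y,a,r)$, and the derivative of $g$ is bounded. The quantities $|g|$, $|l|^{1/2}$ and the derivative of $l$ are bounded by $C(1+|x|+|v|+|y|+|a|+\|r\|)$. The gradients in $r$ satisfy
\[
|g_r(z)|\le\varpi(z),\qquad |l_r(z)|\le\varpi(z)(1+|x|+|v|+|y|)+C|r(z)|.
\]

(iii) $\phi,h,\gamma$ are $C^1$, with $|\phi_x|\le C$ and $|h_x|\le C(1+|x|)$.
\end{Assumption}

\begin{Assumption}\label{A2}
The function $\nu$ is positive and $C^1$ in $(w,\theta)$, $\theta>0$. For some $0<\alpha_0\le\alpha_1<1$,
\[
1+\alpha_0\le-\theta\,\partial_\theta\log\nu\le1+\alpha_1,\qquad|\partial_w\log\nu|\le C\Log\theta,\qquad c\le\nu(w,1)\le C.
\]
\end{Assumption}

This covers the model case and finite sums of such kernels. Put $\bar\nu(w,\theta)=\int_\theta^\infty\nu(w,\theta')\,d\theta'$, and let $G(w,\cdot)$ be the inverse of $\bar\nu(w,\cdot)$. The image of $d\zeta$ under $G(w,\cdot)$ is $\nu(w,\theta)\,d\theta$.

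The set $\mathcal U_{ad}$ consists of the predictable $\mathcal U$-valued processes $v$ with $\E\int_0^\infty e^{-s}|v_s|^\mu ds<\infty$ for every $\mu\ge1$. For $v\in\mathcal U_{ad}$, write $w_s=(D_{s-},X_{s-},v_s)$ and consider
\begin{equation}\label{fwd}
\begin{cases}
dD_s=\int G(w_s,\zeta)\,M(ds,d\zeta),&D_0=0,\\
dX_s=f(w_s)\,ds+\sigma(w_s)\,dB_s+\int b(w_s,z)\,\tilde N(ds,dz),&X_0=x_0.
\end{cases}
\end{equation}
Fix $T>0$, and set $E_t=\inf\{s:D_s>t\}$ and $\tau=E_T$. The backward equation on $[0,\tau]$ is
\begin{equation}\label{bwd}
\begin{cases}
-dY_s=g(w_s,Y_s,A_s,r_s)\,ds-A_s\,dB_s-\int r_s(z)\,\tilde N(ds,dz)-\int K^Y_s(\zeta)\,\tilde M(ds,d\zeta),\\
Y_\tau=\phi(X_\tau).
\end{cases}
\end{equation}
We take \eqref{fwd}--\eqref{bwd} as the precise meaning of \eqref{cal}; see Proposition \ref{dual}. The cost is
\begin{equation}\label{cost}
J(v)=\E\,\mathcal C+\gamma(Y_0),\qquad\mathcal C=\int_0^\tau l(w_s,Y_s,A_s,r_s)\,ds+h(X_\tau).
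\end{equation}

\begin{Problem}\label{prob}
Minimize $J$ over $\mathcal U_{ad}$.
\end{Problem}

\subsection{Preliminaries}

Besides the Doob and Burkholder--Davis--Gundy (BDG) inequalities, we use two standard estimates. Kunita's inequality \cite[Theorem 4.4.23]{App} says that, for predictable $F$ and $\mu\ge2$,
\[
\E\sup_s\Big|\int_0^s\!\!\int F\,d\tilde N\Big|^\mu\le C_\mu\E\Big[\Big(\iint|F|^2\,d\Pi\,ds\Big)^{\mu/2}+\iint|F|^\mu\,d\Pi\,ds\Big],
\]
and likewise for $\tilde M$. The Garsia--Neveu lemma \cite[Chapter VI]{DM} concerns a continuous increasing adapted process $I$ with $I_0=0$. If $\E[I_\infty-I_S|\F_S]\le\E[\xi|\F_S]$ for all stopping times $S$, then $\|I_\infty\|_\mu\le\mu\|\xi\|_\mu$ for $\mu\ge1$.

Fix $\beta\in(1,1/\alpha_1)$.

\begin{Lemma}\label{kernel}
We have $\alpha_0\bar\nu\le\theta\nu\le\alpha_1\bar\nu$ and $|\bar\nu_w|\le C\bar\nu\Log\theta$. The function $G$ is $C^1$, and
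\begin{gather}
G_\zeta=-\frac1{\nu(w,G)},\quad G_w=\frac{\bar\nu_w(w,G)}{\nu(w,G)},\quad\zeta|G_\zeta|\le\frac G{\alpha_0},\quad|G_w|\le CG\Log\zeta,\label{G1}\\
c\Log\zeta\le\Log G\le C\Log\zeta,\qquad x^{-1/\alpha_0}\le\frac{G(w,x\zeta)}{G(w,\zeta)}\le x^{-1/\alpha_1}\quad(x\ge1).\label{G2}
\end{gather}
Moreover $c_0:=\inf\bar\nu(w,T)>0$, and for $\zeta\ge c_0$,
\begin{equation}\label{G3}
G\ge c\,\zeta^{-1/\alpha_0},\qquad G+|G_w|+\zeta|G_\zeta|\le C\zeta^{-\beta}.
\end{equation}
\end{Lemma}

\begin{proof}
Assumption \ref{A2} gives $x^{-1-\alpha_1}\le\nu(w,x\theta)/\nu(w,\theta)\le x^{-1-\alpha_0}$ for $x\ge1$. Integration in $x$ proves the first two claims. Hence $-\theta\,\partial_\theta\log\bar\nu\in[\alpha_0,\alpha_1]$, and $\bar\nu(w,1)$ is bounded above and away from zero. This gives \eqref{G2} and $c_0>0$. The implicit function theorem gives \eqref{G1}, and \eqref{G3} follows from \eqref{G1} and \eqref{G2}.
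\end{proof}

By \eqref{G3}, equation \eqref{fwd} has Lipschitz coefficients once the atoms with $\zeta<c_0$ are removed. Those atoms are locally finite in number, so \eqref{fwd} has a unique strong solution by interlacing. The process $D$ is strictly increasing and unbounded.

As long as $D_{s-}<T$, define $G_s(\zeta)=G(w_s,\zeta)$ and
\begin{gather*}
Q_s=T-D_{s-},\qquad\lambda_s=\bar\nu(w_s,Q_s),\qquad\Lambda_s=\int_0^s\lambda_{s'}\,ds',\\
\zeta_s^*=(2+\Lambda_s)\lambda_s,\qquad\Upsilon_s=(2+\Lambda_s)^{1/\alpha_0}\Log Q_s.
\end{gather*}
Thus $Q_s$ is the remaining calendar time, and $\lambda_s\ge c_0$ is the rate of traps that outlast it. Since $G_s(\lambda_s)=Q_s$, \eqref{G2} yields
\begin{equation}\label{scale}
\begin{gathered}
\Log\zeta_s^*+\frac{Q_s}{G_s(2\zeta_s^*)}\le C\Upsilon_s,\qquad\int_0^s\zeta^*_{s'}\,ds'\le(2+\Lambda_s)^2,\\
G_s(\zeta)\Log\zeta\le C\Upsilon_sQ_s(\zeta/\lambda_s)^{-\beta}\qquad(\zeta\ge\lambda_s).
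\end{gathered}
\end{equation}
Call an atom $(s,\zeta)$ of $M$ \emph{long} if $\zeta\le\zeta_s^*$, and \emph{short} otherwise. Let $\underline s$ be the time of the last long atom in $(0,s]$, or $0$ if there is none. Put
\[
V_s=\frac{T-D_{\underline s}}{T-D_s}\quad(s<\tau),\qquad V_\tau=1,\qquad\Sigma=\int_0^\tau\!\!\int_{\lambda_s}^\infty(\zeta/\lambda_s)^{-\beta}M(ds,d\zeta).
\]

\begin{Lemma}\label{horizon}
Almost surely $D_{\tau-}<T<D_\tau$, and $M$ has a long atom at time $\tau$. The variables $e^\tau$, $\Lambda_\tau$, $\Sigma$, $\sup_{s\le\tau}\Upsilon_s$ and $\sup_{s\le\tau}V_s$ belong to $\LL$, with moment bounds independent of the control.
\end{Lemma}

\begin{proof}
By \eqref{G3}, $D$ dominates a fixed subordinator with unbounded Laplace exponent $\Phi$. Hence $\PP(\tau>s)\le e^{xT-s\Phi(x)}$ for every $x>0$, and $e^\tau\in\LL$.

For $i>1/T$, let $\tau_i=\inf\{s:T-D_s\le1/i\}$. An atom with $\zeta\le\lambda_s$ carries $D$ to $[T,\infty)$, so $[0,\tau_i]$ contains at most one such atom. Their counting process has compensator $\Lambda$, and the Garsia--Neveu lemma gives $\|\Lambda_{\tau_i}\|_\mu\le\mu$. Let $F\ge0$ belong to $L^\mu(1,\infty)$ for all finite $\mu\ge1$. By Kunita's inequality,
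\[
\int_0^{\tau_i}\!\!\int_{\lambda_s}^\infty F(\zeta/\lambda_s)\,M(ds,d\zeta)
\]
is bounded in each $L^\mu(\PP)$, uniformly in $i$. Take $F(x)=-\log(1-x^{-\beta})$. By \eqref{G2}, the integral dominates $\log(T/Q_{\tau_i})$. It also dominates $\log(iT)$ unless an atom with $\zeta\le\lambda_s$ has occurred. So for large $i$ the time $\tau_i$ carries such an atom, almost surely with $\zeta<\lambda_s$, and then $\tau_i=\tau$. Taking also $F(x)=x^{-\beta}$, we obtain all claims except the one on $V$.

A long atom resets $V$ to $1$. A short atom multiplies it by at most $(1-(\zeta/\lambda_s)^{-\beta})^{-1}$. With $c_\mu=\int_2^\infty((1-x^{-\beta})^{-\mu}-1)\,dx<\infty$, the drift of $V^\mu$ is therefore at most
\[
V_{s-}^\mu\,\lambda_s(c_\mu-2-\Lambda_s)+\zeta_s^*.
\]
Since $\int(c_\mu-2-\Lambda)^+d\Lambda\le c_\mu^2$, an integrating factor and localization give
$\E V_S^\mu\le e^{c_\mu^2}(1+\E(2+\Lambda_\tau)^2)$ for every stopping time $S\le\tau$. Thus $\PP(\sup V>x)\le C_\mu x^{-\mu}$ for every $\mu$.
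\end{proof}

Unless indicated otherwise, suprema over time are taken on $[0,\tau]$.

\begin{Lemma}\label{gron}
Let $\xi,\eta,\xi^0,\eta^0$ be c\`adl\`ag and adapted, and put $U=|\xi|+|\eta|$. Suppose that on $[0,\tau]$,
\[
\xi_s=\xi_s^0+\int_0^sa_1\,ds'+\int_0^sa_2\,dB+\int_0^s\!\!\int a_3\,d\tilde N,\qquad|\eta_s|\le|\eta_s^0|+C\int_0^s\!\!\int_{c_0}^\infty U_-\zeta^{-\beta}\,dM,
\]
with predictable coefficients satisfying $|a_1|+|a_2|\le CU_-$ and $|a_3|\le C\varpi U_-$. Let $I=\sup(|\xi^0|+|\eta^0|)$. Then for $\mu\ge2$,
\[
\E\sup e^{-c_\mu s}U_s^\mu\le C_\mu\E I^\mu,\qquad\|\sup U\|_\mu\le C_\mu\|I\|_{2\mu}.
\]
\end{Lemma}

\begin{proof}
Consider the pair formed by $\xi-\xi^0$ and the $M$-integral. After localization, apply the BDG, Kunita and Gronwall inequalities to this pair on successive unit intervals. This gives $\E\sup_{s\le i\wedge\tau}U_s^\mu\le e^{Ci}\E I^\mu$ for $i\ge1$. Summing with weights $e^{-c_\mu(i-1)}$ proves the first bound. The second follows from H\"older's inequality and $e^\tau\in\LL$.
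\end{proof}

\begin{Lemma}\label{bsde}
Let $S$ be a stopping time with $e^S\in\LL$, let $\xi$ be $\F_S$-measurable, and let $F(s,y,a,r)$ be progressive and uniformly Lipschitz in $(y,a,r)$. Suppose that $I=|\xi|+\int_0^S|F(s,0)|\,ds\in\LL$. Then \eqref{bwd} with data $(S,\xi,F)$ has a unique solution with $\sup_{s\le S}|Y_s|\in\LL$. For $\mu>2$,
\[
\Big\|\sup_{s\le S}|Y_s|+\Big(\int_0^S(|A_s|^2+\|r_s\|^2+\|K_s^Y\|^2)\,ds\Big)^{1/2}\Big\|_\mu\le C_\mu\|I\|_{2\mu},
\]
where $C_\mu$ depends only on $\mu$, the Lipschitz constant and the moments of $e^S$.
\end{Lemma}

\begin{proof}
Replacing $Y$ by $Y+\int_0^\cdot F(s,0)\,ds$, we may assume that the terminal value and the generator at zero are bounded by $CI$. For $c$ large, It\^o's formula and localization give, for stopping times $S'\le S$,
\[
e^{cS'}|Y_{S'}|^2+\tfrac12\E\Big[\int_{S'}^Se^{cs}\big(|Y|^2+|A|^2+\|r\|^2+\|K^Y\|^2\big)ds\,\Big|\,\F_{S'}\Big]\le C\,\E[e^{cS}I^2|\F_{S'}].
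\]
Doob's inequality and the Garsia--Neveu lemma yield the estimate, and hence uniqueness. The same computation shows that the Picard map, defined by martingale representation, is a contraction in the $L^2$ norm with weight $e^{cs}$. Its fixed point obeys the displayed bound, which proves existence.
\end{proof}

\subsection{Duality}

\begin{Proposition}\label{dual}
For $v\in\mathcal U_{ad}$, the system \eqref{fwd}--\eqref{bwd} has a unique solution with $\sup|Y|\in\LL$. The variables $\sup|X|$, $\sup|Y|$, $\int_0^\tau(|A|^2+\|r\|^2+\|K^Y\|^2)ds$ and $\int_0^\tau|l|\,ds$ lie in $\LL$, with bounds depending on $v$ only through its moments. The processes
\[
(\mathsf X,\mathsf Y,\mathsf A,\mathsf r,\mathsf v)_t=(X,Y,A,r,v)_{E_t},\qquad\mathsf L_t=\int_0^{E_t}\!\!\int K^Y\,d\tilde M
\]
satisfy \eqref{cal} in the filtration $(\F_{E_t})$, and $\mathcal C=\int_0^Tl(E_t,\mathsf w_t,\mathsf Y_t,\mathsf A_t,\mathsf r_t)\,dE_t+h(\mathsf X_T)$.
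\end{Proposition}

\begin{proof}
The first two assertions follow from Lemmas \ref{horizon}--\ref{bsde}. Since $E$ is a continuous finite time change, we have $\int_0^{E_t}F_s\,dZ_s=\int_0^tF_{E_{t'}}\,dZ_{E_{t'}}$ for every semimartingale $Z$ and every predictable $Z$-integrable $F$ \cite[Lemma 2.3]{Kob}. The measures $dE_t$ and $\tilde N(dE_t,dz)$ are the images of $ds$ and $\tilde N(ds,dz)$ under $s\mapsto D_{s-}$. At $t=D_{s-}$ we have $E_t=s$ and $\mathsf w_t=w_s$. Substitution proves the remaining assertions.
\end{proof}

\section{Stochastic Maximum Principle}

\subsection{Convex variational method}

Throughout this section Assumptions \ref{A1} and \ref{A2} hold, $u$ is optimal, and the objects of Section 2 refer to $u$. The letter $Z$ denotes a nonnegative random variable, possibly different at each occurrence, whose moments are all bounded uniformly in the small parameter $\rho$.

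Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $\chi_s(\zeta)=\chi(\zeta/\zeta_s^*)$. A \emph{direction} is a pair $(v,\psi)$ with two properties.
\begin{itemize}
\item $v$ is bounded and predictable, and $u+v$ takes values in $\mathcal U$.
\item $\psi_s(\zeta)$ is predictable and Lipschitz in $\zeta\ge\zeta_s^*$. For some constant $\ell\ge2$, it satisfies $|\psi|/\zeta+|\partial_\zeta\psi|\le\ell$ there and vanishes for $\zeta\ge\ell\zeta_s^*$.
\end{itemize}
Terms multiplied by $1-\chi_s$ are read as zero for $\zeta\le\zeta_s^*$. In Lemmas \ref{conv}--\ref{varineq}, constants and the meaning of ``small $\rho$'' may depend on the direction.

Let $0<\rho\le1/(2\ell)$. Write $w_s^\rho=(D_{s-}^\rho,X_{s-}^\rho,u_s+\rho v_s)$ and $\Delta=D^\rho-D$. Define $(D^\rho,X^\rho)$ on $[0,\tau]$, starting from $(0,x_0)$, by the second line of \eqref{fwd} with $w^\rho$ in place of $w$, together with
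\begin{equation}\label{coupled}
\begin{gathered}
dD_s^\rho=\int\Theta_s^\rho(\zeta)\,M(ds,d\zeta),\qquad\Theta_s^\rho=\chi_s(G_s-\Delta_{s-})+(1-\chi_s)G_s^\rho,\\
G_s^\rho(\zeta)=G\big(w_s^\rho,\zeta+\rho\psi_s(\zeta)\big).
\end{gathered}
\end{equation}
At an atom $(s,\zeta)$ this reads
\begin{equation}\label{reset}
\Delta_s=(1-\chi_s)(\Delta_{s-}+G_s^\rho-G_s).
\end{equation}
In particular the two clocks agree after every long atom. For short atoms $\zeta+\rho\psi\ge\zeta/2\ge c_0$, so \eqref{G3} applies. Only finitely many atoms have $\chi_s\neq0$, by \eqref{scale}. Hence the coupled system has a unique solution.

We state the variational equation with a general input. Let $\vartheta_s(\zeta)$ be predictable, with
\[
[\vartheta]:=\int_0^\tau\!\!\int_{\zeta_s^*}^\infty\frac{|\vartheta_s(\zeta)|}{Q_s}\,M(ds,d\zeta)\in\LL.
\]
With $w_s^1=(D_{s-}^1,X_{s-}^1,v_s)$, zero initial values, and derivatives evaluated at $w_s$, consider
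\begin{equation}\label{var}
\begin{cases}
dX_s^1=f_ww_s^1\,ds+\sigma_ww_s^1\,dB_s+\int b_ww_s^1\,\tilde N(ds,dz),\\
dD_s^1=\int\big[-\chi_sD_{s-}^1+(1-\chi_s)(G_ww_s^1+\vartheta_s)\big]M(ds,d\zeta).
\end{cases}
\end{equation}
As in \eqref{reset}, $|D_s^1|$ is at most the sum of $|G_ww^1|+|\vartheta|$ over the atoms in $(\underline s,s]$. Lemma \ref{gron} therefore gives $U^1:=\sup(|X^1|+|D^1|+|v|)\in\LL$. On $(\underline s,s]$ we have $Q\le V_s(T-D_s)$. By \eqref{G1} and \eqref{scale},
\begin{equation}\label{rel}
\sup\frac{|D_{s-}^1|}{Q_s}\le(\sup V)\big(C\,\Sigma\,U^1\sup\Upsilon+[\vartheta]\big)\le Z(U^1+[\vartheta]),
\end{equation}
where $Z$ does not depend on $(v,\vartheta)$. The input attached to a direction is $\vartheta=G_\zeta\psi$, and it satisfies $[\vartheta]\le C\Sigma$.

The coupling will be used up to the stopping time
\[
S_\rho=\tau\wedge\inf\{s\le\tau:\varepsilon_s>\sqrt\rho\},\qquad\varepsilon_s=\Upsilon_s\Big(\rho+|X_{s-}^\rho-X_{s-}|+\frac{|\Delta_{s-}|}{Q_s}\Big).
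\]
The process $\varepsilon$ is left continuous. For small $\rho$ we thus have $\varepsilon\le\sqrt\rho$ on the closed interval $[0,S_\rho]$.

\begin{Lemma}\label{conv}
Let $(v,\psi)$ be a direction and $\vartheta=G_\zeta\psi$. For every $\mu\ge2$, as $\rho\downarrow0$,
\[
\big\|\sup\big(|\rho^{-1}(X^\rho-X)-X^1|+|\rho^{-1}\Delta-D^1|\big)\big\|_\mu\to0.
\]
Moreover $\sup_{s\le S_\rho}\varepsilon_s\le\rho Z$ and $\PP(S_\rho<\tau)=O(\rho^\mu)$.
\end{Lemma}

\begin{proof}
For short atoms, \eqref{G3} gives $|G_s^\rho-G_s|\le C(|w_s^\rho-w_s|+\rho)\zeta^{-\beta}$. By \eqref{reset} and Lemma \ref{gron},
\[
U^\rho:=\rho+\sup(|X^\rho-X|+|\Delta|)\le\rho Z.
\]
Subtract \eqref{var} from the equation of the difference quotients and apply Lemma \ref{gron} again. The sources are the integrals of
\[
(\bar f_w-f_w)w^1,\quad(\bar\sigma_w-\sigma_w)w^1,\quad(\bar b_w-b_w)w^1,\quad\big|(\bar G_w-G_w)w^1+(\bar G_\zeta-G_\zeta)\psi\big|,
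\]
where a bar denotes the average along the segment joining the two arguments. They are dominated by $C(1+U^1)$ times $1$, $1$, $\varpi$ and $\zeta^{-\beta}$ respectively. They tend to zero along any sequence on which $U^\rho\to0$ almost surely. Dominated convergence, with the BDG and Kunita inequalities, proves the first claim.

Now let $s\le S_\rho$ and $\zeta>\zeta_s^*$. By \eqref{G1},
\[
|\log(G_s^\rho/G_s)|\le C(|w_s^\rho-w_s|\Log\zeta+\rho)\le C\min(\Upsilon_sU^\rho,\sqrt\rho)\Log(\zeta/\lambda_s).
\]
Use $|e^x-1|\le|x|e^{|x|}$, \eqref{G2} and $\beta<1/\alpha_1$. For small $\rho$ they give
\[
|G_s^\rho-G_s|\le C\Upsilon_sU^\rho Q_s(\zeta/\lambda_s)^{-\beta}.
\]
Summing as in \eqref{rel}, we get $|\Delta_s|\le ZU^\rho(T-D_s)$ whenever $s\le S_\rho$ and $s<\tau$. So $\varepsilon\le\rho Z$ on $[0,S_\rho]$. On $\{S_\rho<\tau\}$ we also get $\sqrt\rho\le\varepsilon_{S_\rho+}\le\rho Z$, and Markov's inequality finishes the proof.
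\end{proof}

Equation \eqref{coupled} is not of the form \eqref{fwd}. We bring it to that form by moving finitely many atoms. Put
\[
\Psi_s^\rho(\zeta)=\bar\nu(w_s^\rho,\Theta_s^\rho(\zeta))\quad(s\le S_\rho),\qquad\Psi_s^\rho(\zeta)=\zeta\quad(s>S_\rho),\qquad j_s^\rho=\partial_\zeta\Psi_s^\rho,
\]
and let $M^\rho$ be the image of $M$ under $(s,\zeta)\mapsto(s,\Psi_s^\rho(\zeta))$.

\begin{Lemma}[Admissibility of the coupling]\label{adm}
The following hold for small $\rho$.

(i) $\Psi_s^\rho$ is an increasing, locally Lipschitz bijection of $(0,\infty)$, with $j_s^\rho>0$ and
\begin{equation}\label{jac}
|j_s^\rho(\zeta)-1|\le C\varepsilon_s(\zeta/\zeta_s^*)^{-1/4}\,1_{\{\zeta\le\ell\zeta_s^*,\ s\le S_\rho\}}.
\end{equation}

(ii) There is a probability $\PP^\rho\sim\PP$ with $\|d\PP^\rho/d\PP-1\|_2\to0$ under which $M$ has compensator $j^\rho\,ds\,d\zeta$. Under $\PP^\rho$, the triple $(B,N,M^\rho)$ has the $\PP$-law of $(B,N,M)$ and generates $(\F_s)$.

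(iii) Let hats denote the solution of \eqref{fwd}--\eqref{cost} under $\PP^\rho$, with noise $(B,N,M^\rho)$ and control $u+\rho v$. Then
\[
\hat J:=\E^\rho\hat{\mathcal C}+\gamma(\hat Y_0)\ge J(u).
\]
Furthermore $(\hat D,\hat X)=(D^\rho,X^\rho)$ on $[0,S_\rho]$, $\hat\tau\ge S_\rho$, and $\hat\tau=\tau$ on $\{S_\rho=\tau\}$.
\end{Lemma}

\begin{proof}
(i) Fix $s\le S_\rho$ and omit it from the notation. For $\zeta\ge2\zeta^*$ we have $\Psi^\rho=\zeta+\rho\psi$, and \eqref{jac} is immediate. For $\zeta\le2\zeta^*$, \eqref{scale} gives
\[
|\Delta_-|\le C\varepsilon G,\qquad|w^\rho-w|\Log\zeta\le C\varepsilon\Log(\zeta/\zeta^*).
\]
In particular $\Theta^\rho>0$. Differentiation gives, for almost every $\zeta>0$,
\begin{equation}\label{jformula}
j^\rho=\chi_s\frac{\nu(w^\rho,\Theta^\rho)}{\nu(w,G)}+(1-\chi_s)(1+\rho\,\partial_\zeta\psi)\frac{\nu(w^\rho,\Theta^\rho)}{\nu(w^\rho,G^\rho)}+(\partial_\zeta\chi_s)\,\nu(w^\rho,\Theta^\rho)(G^\rho-G+\Delta_-).
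\end{equation}
For $\zeta\le\zeta^*$ only the first term is present. Assumption \ref{A2} then gives $|\log j^\rho|\le C\varepsilon\Log(\zeta/\zeta^*)$, which implies \eqref{jac} because $\varepsilon\le\sqrt\rho$.

For $\zeta^*\le\zeta\le2\zeta^*$, both $G^\rho/G$ and $\Theta^\rho/G$ are $1+O(\varepsilon)$, and so are the two fractions in \eqref{jformula}. The last term is $O(\varepsilon)$, since $|\partial_\zeta\chi_s|\le C/\zeta$ and $G\nu(w,G)\le\alpha_1\zeta$. This proves \eqref{jac} and $j^\rho>0$. Finally $\Psi^\rho(0+)=0$, and $\Psi^\rho$ is the identity on $[\ell\zeta^*,\infty)$, so it is a bijection.

(ii) On $[0,S_\rho]$ we have $\rho\Upsilon\le\sqrt\rho$, so $(2+\Lambda)^2\le\rho^{-\alpha_0}$. By \eqref{jac} and \eqref{scale},
\[
\iint(j^\rho-1)^2\,d\zeta\,ds\le C\rho^{1-\alpha_0}.
\]
Let $\mathcal E$ be the stochastic exponential of $\iint(j^\rho-1)\,d\tilde M$. The process $\mathcal E^2\exp(-\iint(j^\rho-1)^2)$ is a positive local martingale. Hence $\mathcal E$ is a martingale with $\E\mathcal E_\infty^2\le\exp(C\rho^{1-\alpha_0})$. It has finitely many jumps and $j^\rho>0$, so $\mathcal E_\infty>0$. Put $d\PP^\rho=\mathcal E_\infty\,d\PP$.

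By Girsanov's theorem \cite[Section III.3]{JS}, under $\PP^\rho$ the characteristics of $B$ and $N$ are unchanged and $M$ has compensator $j^\rho\,ds\,d\zeta$. Thus $M^\rho$ has compensator $ds\,d\zeta$, and it shares no jump time with $N$. Deterministic characteristics determine the law \cite[Section II.4]{JS}, which proves the claim on laws.

It remains to recover $M$ from $(B,N,M^\rho)$. Let $\mathcal A=\{(s,\zeta):s\le S_\rho,\ \zeta<\ell\zeta_s^*\}$. Represent $\mathcal A$ and $\Psi^\rho$ as predictable functionals on the canonical space of $(B,N,M)$. Their values at time $s$ then use only the path strictly before $s$. Each $\Psi_s^\rho$ preserves the section of $\mathcal A$ and fixes every point outside it. The measure $M$ has finitely many atoms in $\mathcal A$, at times $T_1<T_2<\cdots$. Set $T_0=0$, and $T_i=\infty$ after the last one.

Let $M^{(i)}$ equal $M$ on $[0,T_i]$ and $M^\rho$ afterwards, so that $M^{(0)}=M^\rho$. Since $M^{(i)}=M$ on $[0,T_{i+1})$, the functionals evaluated at $(B,N,M^{(i)})$ return the true $\mathcal A$ and $\Psi^\rho$ on $[0,T_{i+1}]$. Therefore $T_{i+1}$ is the first time after $T_i$ at which $M^{(i)}$ has an atom in the set so computed. Applying $(\Psi^\rho_{T_{i+1}})^{-1}$ to that atom produces $M^{(i+1)}$. By induction, each $T_i$ is a stopping time and each $M^{(i)}$ is adapted for the augmented filtration of $(B,N,M^\rho)$. Since $M^{(i)}=M$ for large $i$, so is $M$.

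(iii) By (ii), $u+\rho v=\mathbf u(B,N,M^\rho)$ for a predictable $\mathcal U$-valued functional $\mathbf u$. By the Cauchy--Schwarz inequality, the moments of $u+\rho v$ under $\PP^\rho$ are bounded uniformly in $\rho$. Hence $\mathbf u(B,N,M)\in\mathcal U_{ad}$. Its cost is $\hat J$, by equality of laws and uniqueness for \eqref{fwd}--\eqref{bwd}. Thus $\hat J\ge J(u)$.

Since $G(w^\rho,\Psi^\rho)=\Theta^\rho$, pathwise uniqueness gives $(\hat D,\hat X)=(D^\rho,X^\rho)$ on $[0,S_\rho]$. There $|\Delta_{s-}|<Q_s$, so $D^\rho_{s-}<T$ and $\hat\tau\ge S_\rho$. The atom at $\tau$ is long, so $D_\tau^\rho=D_\tau>T$. This proves the last claim.
\end{proof}

We now introduce the forward adjoint equation. Derivatives of $g$ and $l$ are evaluated at $\mathbf z_s=(w_s,Y_{s-},A_s,r_s)$:
\begin{equation}\label{p}
\begin{cases}
dp_s=(g_y^\top p_s-l_y)\,ds+(g_a^\top p_s-l_a)\,dB_s+\int(g_r^\top p_{s-}-l_r)(z)\,\tilde N(ds,dz),\\
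p_0=-\gamma_y(Y_0).
\end{cases}
\end{equation}
For $\mu\ge2$, the expectation $\E\int_0^\tau\!\int|r|^\mu d\Pi\,ds$ is at most the moment of order $\mu/2$ of the quadratic variation of $Y$, which is finite. Assumption \ref{A1}(ii) and Lemma \ref{gron} therefore give $\sup|p|\in\LL$.

Let $K^0$ be the clock integrand of $\E[\mathcal C|\F_s]$. The \emph{marginal cost of a trap} is defined by
\begin{equation}\label{K}
\mathcal K_s(\zeta)=K_s^0(\zeta)-\langle p_{s-},K_s^Y(\zeta)\rangle,\qquad K_s(\theta)=\mathcal K_s(\bar\nu(w_s,\theta)).
\end{equation}
We have $\int_0^\tau\|\mathcal K_s\|^2ds\in\LL$. An atom with $\zeta<\lambda_s$ ends the problem without moving $X$. The resulting jumps of $Y$ and $\E[\mathcal C|\F_s]$ do not depend on $\zeta$, so we may take $K_s$ constant on $(Q_s,\infty)$.

Put $\pi_s=l_w-g_w^\top p_{s-}$ and $\pi_*=h_x(X_\tau)-\phi_x(X_\tau)^\top p_\tau$. For the solution of \eqref{var}, define $\mathcal I(v,\vartheta)=\E\,\mathcal R$, where
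\[
\mathcal R=\int_0^\tau\Big(\langle\pi_s,w_s^1\rangle+\int\mathcal K_s\,\partial_\zeta\big\{\chi_s(\bar\nu_ww_s^1+\nu D_{s-}^1)\big\}\,d\zeta\Big)ds+\langle\pi_*,X_\tau^1\rangle.
\]
Here and below, when regarded as functions of $\zeta$, the kernel $\nu$, its tail and their derivatives are evaluated at $(w_s,G_s(\zeta))$. The functional $\mathcal I$ is linear. We have $\partial_\zeta\bar\nu_w=\nu_w/\nu$ and $|\partial_\zeta\nu|\le2/G_s$. So by \eqref{scale}, the $\zeta$-derivative in $\mathcal R$ is bounded by
\[
C\Upsilon_s\big(|w_s^1|+|D_{s-}^1|/Q_s\big)\Log(\zeta/\zeta_s^*)\,1_{\{\zeta\le2\zeta_s^*\}}.
\]
The Cauchy--Schwarz inequality, \eqref{rel} and Lemma \ref{gron} now give
\begin{equation}\label{Rbound}
|\mathcal R|\le Z(U^1+[\vartheta]),\qquad|\mathcal I(0,\vartheta)|\le C\,\|[\vartheta]\|_4,
\end{equation}
with $Z$ and $C$ independent of $(v,\vartheta)$.

\begin{Lemma}[Variational inequality]\label{varineq}
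For every direction $(v,\psi)$,
\begin{equation}\label{VI}
\mathcal I(v,G_\zeta\psi)+\E\int_0^\tau\!\!\int\mathcal K_s\,\partial_\zeta\{(1-\chi_s)\psi_s\}\,d\zeta\,ds\ge0.
\end{equation}
\end{Lemma}

\begin{proof}
\emph{Step 1: the backward estimate.} By Lemma \ref{adm}(ii), every variable $Z$ also has uniformly bounded moments under $\PP^\rho$, and $\PP^\rho(S_\rho<\tau)=O(\rho^\mu)$ for all $\mu$. By Proposition \ref{dual}, the hatted solution has uniformly bounded moments under $\PP^\rho$ as well. Hence all terms carried by $\{S_\rho<\tau\}$ below are $O(\rho^2)$ in every $L^\mu(\PP^\rho)$.

On $[0,S_\rho]$, write $\delta Y=\hat Y-Y$, and similarly for the other processes. Set $\delta\mathbf z=0$ after $S_\rho$. We have
\[
\iint K^Y\,d\tilde M=\iint K^Y\circ(\Psi^\rho)^{-1}\,d\tilde M^\rho+\iint K^Y(j^\rho-1)\,d\zeta\,ds.
\]
Thus, under $\PP^\rho$, the process $\delta Y$ solves an equation of the form \eqref{bwd} on $[0,S_\rho]$, with generator
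\[
F(s,y,a,r)=g(w_s^\rho,Y_s+y,A_s+a,r_s+r)-g(w_s,Y_s,A_s,r_s)+\int K_s^Y(j_s^\rho-1)\,d\zeta.
\]
On $\{S_\rho=\tau\}$ its terminal value is $\phi(X_\tau^\rho)-\phi(X_\tau)$. Lemma \ref{conv} and \eqref{jac} give $\int_0^{S_\rho}|F(s,0)|\,ds\le\rho Z$. By Lemma \ref{bsde}, for every $\mu$,
\begin{equation}\label{dz}
|\delta Y_0|+\Big\|\Big(\int_0^\tau|\delta\mathbf z_s|^2ds\Big)^{1/2}\Big\|_{L^\mu(\PP^\rho)}\le C_\mu\rho.
\end{equation}

\emph{Step 2: Taylor remainders.} The first-order remainders of $g$ and $l$ are bounded by $(\mathfrak m_s+C|\delta\mathbf z_s|)|\delta\mathbf z_s|$, where
\[
\mathfrak m_s=C(1+|\mathbf z_s|)\wedge\sup_{0\le x\le1}\big|\nabla(g,l)(\mathbf z_s+x\,\delta\mathbf z_s)-\nabla(g,l)(\mathbf z_s)\big|.
\]
Since $\PP^\rho\to\PP$ in total variation, \eqref{dz} shows that $\delta\mathbf z\to0$ in $ds\otimes\PP$-measure on $[0,\tau]$. By dominated convergence, $\int_0^\tau\mathfrak m_s^2\,ds\to0$ in every $L^\mu(\PP)$, and hence in every $L^\mu(\PP^\rho)$. By H\"older's inequality, the integrated remainders have $\PP^\rho$-expectation $o(\rho)$, even after multiplication by $1+\sup|p|$. The same holds for the remainders of $\phi$ and $h$, by Lemma \ref{conv}.

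\emph{Step 3: duality.} Apply It\^o's formula to $\langle p,\delta Y\rangle$ on $[0,S_\rho]$ under $\PP^\rho$. The process $p$ does not jump at atoms of $M$, and the moment bounds make the local martingale part a martingale. Using Step 2, we obtain
\begin{align*}
\gamma(\hat Y_0)-\gamma(Y_0)={}&-\E^\rho\int_0^{S_\rho}\Big\langle p,\ g_w\,\delta w+\int K^Y(j^\rho-1)\,d\zeta\Big\rangle ds-\E^\rho\langle p_\tau,\phi_x(X_\tau)(X_\tau^\rho-X_\tau)\rangle\\
&-\E^\rho\int_0^{S_\rho}\big(\langle l_y,\delta Y\rangle+\langle l_a,\delta A\rangle+\langle l_r,\delta r\rangle\big)ds+o(\rho).
\end{align*}
The martingale representation of $\mathcal C$ gives $\E^\rho\mathcal C-\E\,\mathcal C=\E^\rho\iint K^0(j^\rho-1)\,d\zeta\,ds$. Add these two identities to the first-order expansion of $\E^\rho[\hat{\mathcal C}-\mathcal C]$. The terms in $\delta Y$, $\delta A$ and $\delta r$ cancel, and
\begin{equation}\label{expand}
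0\le\hat J-J(u)=\E^\rho\Big[\int_0^{S_\rho}\Big(\langle\pi,\delta w\rangle+\int\mathcal K\,(j^\rho-1)\,d\zeta\Big)ds+\langle\pi_*,X_\tau^\rho-X_\tau\rangle\Big]+o(\rho).
\end{equation}

\emph{Step 4: the limit.} Choose a sequence $\rho\downarrow0$ along which the convergence in Lemma \ref{conv} holds almost surely. Since $Q\ge Q_\tau>0$, for almost every $\omega$ the ratio $\sup\varepsilon/\rho$ stays bounded and $S_\rho=\tau$ eventually.

For fixed $(s,\zeta)$, the right side of \eqref{jformula} is a $C^1$ function of $(w_s^\rho,\rho)$ near $(w_s,0)$, where it equals $1$. Hence $\rho^{-1}(j^\rho-1)$ converges to a limit $j^1$. By \eqref{jac}, dominated convergence and \eqref{G1},
\begin{align*}
\int_0^\zeta j^1\,d\zeta'=\lim\frac{\Psi^\rho(\zeta)-\zeta}\rho&=\bar\nu_ww^1-\nu\big[-\chi_sD_-^1+(1-\chi_s)(G_ww^1+G_\zeta\psi)\big]\\
&=\chi_s(\bar\nu_ww^1+\nu D_-^1)+(1-\chi_s)\psi.
\end{align*}
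Divide the bracket in \eqref{expand} by $\rho$. By \eqref{jac} again, it converges almost surely to $\mathcal R+\iint\mathcal K\,\partial_\zeta\{(1-\chi_s)\psi\}$. It is bounded by a variable $Z$, so it converges in $L^2(\PP)$. Since $d\PP^\rho/d\PP\to1$ in $L^2(\PP)$, \eqref{VI} follows.
\end{proof}

The next lemma sharpens \eqref{Rbound} to a bound that is additive in $|\vartheta|$.

\begin{Lemma}\label{L1}
There is a nonnegative martingale $W$ with $\sup W\in\LL$ such that, whenever $[\vartheta]\in\LL$,
\[
|\mathcal I(0,\vartheta)|\le\E\int_0^\tau\!\!\int_{\zeta_s^*}^\infty\big(W_{s-}+|K_s^W(\zeta)|\big)\frac{|\vartheta_s(\zeta)|}{Q_s}\,d\zeta\,ds,
\]
where $K^W$ is the clock integrand of $W$.
\end{Lemma}

\begin{proof}
Let $S$ be a stopping time that carries a short atom on $\{S<\tau\}$, and work on that event. Let $(D^S,X^S)$ vanish before $S$, equal $(1,0)$ at $S$, and solve \eqref{var} afterwards with $v=0$ and $\vartheta=0$. Denote the corresponding variable $\mathcal R$ by $\mathcal R^S$. The argument for \eqref{Rbound} applies with $1/Q_S$ in place of $[\vartheta]$. Since $Q_S\le T$ and $e^\tau\in\LL$, it gives
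\[
|\mathcal R^S|\le\frac{Z_0}{Q_S}\,\sup_se^{-c_2s/2}(|X_s^S|+|D_s^S|),
\]
where $c_2$ comes from Lemma \ref{gron} and $Z_0\in\LL$ does not depend on $S$.

Apply Lemma \ref{gron} with $\mu=2$ to $1_O(X^S,D^S)$, for $O\in\F_S$. It shows that the last supremum has conditional second moment at most $C$ given $\F_S$. Therefore
\[
\E[|\mathcal R^S|\,|\,\F_S]\le\frac{W_S}{Q_S},\qquad W_s:=C\,\E\Big[\sup_{s'\ge0}\E[Z_0^2|\F_{s'}]^{1/2}\,\Big|\,\F_s\Big].
\]
Doob's inequality gives $\sup W\in\LL$.

Suppose first that $\vartheta$ vanishes for $\zeta>i$. There are finitely many short atoms $(S,\zeta)$ with $\zeta\le i$, and they can be enumerated by stopping times. By linearity, $\mathcal R$ is the sum of $(1-\chi_S(\zeta))\vartheta_S(\zeta)\mathcal R^S$ over these atoms. Hence
\[
|\mathcal I(0,\vartheta)|\le\E\int_0^\tau\!\!\int_{\zeta_s^*}^\infty W_s\frac{|\vartheta_s(\zeta)|}{Q_s}\,M(ds,d\zeta).
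\]
At an atom, $W_s=W_{s-}+K_s^W(\zeta)$, and compensation gives the claim. For general $\vartheta$, apply this to $\vartheta1_{\{\zeta\le i\}}$ and let $i\to\infty$ using \eqref{Rbound}.
\end{proof}

Define the Hamiltonian by
\begin{align}
H(w,y,a,r,p,q,k,R,K)={}&\langle q,f(w)\rangle+\langle k,\sigma(w)\rangle+\int\langle R(z),b(w,z)\rangle\,\Pi(dz)\notag\\
&-\langle p,g(w,y,a,r)\rangle+l(w,y,a,r)+\int_0^\infty K(\theta)\,\nu(w,\theta)\,d\theta.\label{H}
\end{align}
Write $H_x(s)$ and $H_v(s)$ for its partial derivatives at $(\mathbf z_s,p_{s-},q_{s-},k_s,R_s,K_s)$. The function $K_s$ is held fixed in the differentiation. The backward adjoint equation is
\begin{equation}\label{q}
\begin{cases}
-dq_s=H_x(s)\,ds-k_s\,dB_s-\int R_s(z)\,\tilde N(ds,dz)-\int K_s^q(\zeta)\,\tilde M(ds,d\zeta),\\
q_\tau=h_x(X_\tau)-\phi_x(X_\tau)^\top p_\tau.
\end{cases}
\end{equation}

\subsection{Main results}

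We first show that the last integral in \eqref{H} converges along an optimal control.

\begin{Theorem}[Cost of short traps]\label{reg}
Suppose that Assumptions \ref{A1} and \ref{A2} hold and that $u$ solves Problem \ref{prob}. Then there is a predictable $\Xi\ge0$ with $\int_0^\tau\Xi_s\lambda_s\,ds\in\LL$ such that, $ds\otimes\PP$-a.e.\ on $[0,\tau]$,
\begin{equation}\label{lip}
|K_s(\theta)|\le\Xi_s\,\frac\theta{Q_s}\qquad\text{for a.e. }\theta\le G_s(2\zeta_s^*).
\end{equation}
Moreover,
\begin{equation}\label{Kint}
\int_0^\tau\!\!\int_0^\infty|K_s(\theta)|\,(\Log\theta)\,\nu(w_s,\theta)\,d\theta\,ds\in\LL.
\end{equation}
\end{Theorem}

\begin{proof}
Put $\Xi_s=W_{s-}+\|K_s^W\|/(\alpha_0\sqrt{\lambda_s})$. Then
\[
\int_0^\tau\Xi_s\lambda_s\,ds\le\Lambda_\tau\sup W+C\Lambda_\tau^{1/2}\Big(\int_0^\tau\|K_s^W\|^2ds\Big)^{1/2}\in\LL.
\]
For $\zeta\ge\lambda_s$, \eqref{G1} and the Cauchy--Schwarz inequality give
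\begin{equation}\label{hardy}
\int_\zeta^\infty\big(W_{s-}+|K_s^W(\zeta')|\big)|G_\zeta(w_s,\zeta')|\,d\zeta'\le\Xi_sG_s(\zeta).
\end{equation}

Let $\kappa_s(\zeta)$ be predictable, bounded by $1$ and supported in $[2\zeta_s^*,i\zeta_s^*]$. For $i'\ge i$ put
\[
\psi_s(\zeta)=\chi\Big(\frac\zeta{i'\zeta_s^*}\Big)\int_0^\zeta\kappa_s(\zeta')\,d\zeta'.
\]
Both $(0,\psi)$ and $(0,-\psi)$ are directions, so \eqref{VI} holds with equality. Also $(1-\chi_s)\psi=\psi$. Lemma \ref{L1}, Fubini's theorem and \eqref{hardy} yield
\[
\Big|\E\iint\mathcal K\,\partial_\zeta\psi\,d\zeta\,ds\Big|=|\mathcal I(0,G_\zeta\psi)|\le\E\iint|\kappa_s(\zeta)|\,\frac{\Xi_sG_s(\zeta)}{Q_s}\,d\zeta\,ds<\infty.
\]
Since $\|\partial_\zeta\psi_s-\kappa_s\|\le Ci(\zeta_s^*/i')^{1/2}$, letting $i'\to\infty$ replaces $\partial_\zeta\psi$ by $\kappa$ on the left. Choose $\kappa=\operatorname{sign}\mathcal K$ on the part of $[2\zeta_s^*,i\zeta_s^*]$ where $|\mathcal K_s|>\Xi_sG_s/Q_s$, and $\kappa=0$ elsewhere. The inequality shows that this set is null. As $i$ is arbitrary, \eqref{lip} follows with $\theta=G_s(\zeta)$.

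Finally, split the $\zeta$-integral at $2\zeta_s^*$. By \eqref{scale} and \eqref{lip},
\[
\int_0^\infty|\mathcal K_s(\zeta)|\Log\zeta\,d\zeta\le C\Upsilon_s\big(\|\mathcal K_s\|\sqrt{\zeta_s^*}+\Xi_s\lambda_s\big).
\]
The time integral of the right side is in $\LL$. By \eqref{G2}, this proves \eqref{Kint}.
\end{proof}

Thus $K_s$ is $O(\theta)$ at the origin, locally integrable, and constant for $\theta>Q_s$. By Assumption \ref{A2} and dominated convergence, the map $w\mapsto\int K_s(\theta)\nu(w,\theta)\,d\theta$ is finite and $C^1$, with gradient $\int K_s(\theta)\nu_w(w,\theta)\,d\theta$.

\begin{Theorem}[Necessary condition]\label{main}
Suppose that $\mathcal U$ is convex, that Assumptions \ref{A1} and \ref{A2} hold, and that $u\in\mathcal U_{ad}$ solves Problem \ref{prob}. Let $p$ and $K$ be given by \eqref{p} and \eqref{K}. Then \eqref{q} has a unique solution with $\sup|q|\in\LL$, and
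\begin{equation}\label{mp}
\langle H_v(s),\,v-u_s\rangle\ge0\qquad\text{for all }v\in\mathcal U,\quad ds\otimes\PP\text{-a.e. on }[0,\tau].
\end{equation}
Equivalently, almost surely, $\langle H_v(E_t),v-u_{E_t}\rangle\ge0$ for all $v\in\mathcal U$ and $dE_t$-a.e.\ $t\in[0,T]$.
\end{Theorem}

\begin{proof}
The generator of \eqref{q} is Lipschitz in $(q,k,R)$. Its value at zero is $l_x-g_x^\top p+\int K\nu_x\,d\theta$. By \eqref{Kint}, Lemma \ref{bsde} applies and gives the solution.

Let $v$ be bounded and predictable, with $u+v$ taking values in $\mathcal U$. Put $\bar w_s=(0,\bar X_{s-},v_s)$, where
\[
d\bar X_s=f_w\bar w_s\,ds+\sigma_w\bar w_s\,dB_s+\int b_w\bar w_s\,\tilde N(ds,dz),\qquad\bar X_0=0.
\]
By Lemma \ref{gron}, $\sup|\bar w|\in\LL$. Set $\bar\psi_s(\zeta)=\bar\nu_w(w_s,G_s(\zeta))\,\bar w_s$. By Lemma \ref{kernel},
\begin{equation}\label{psibar}
G_\zeta\bar\psi=-G_w\bar w,\qquad\partial_\zeta\bar\psi=\frac{\nu_w}\nu\,\bar w,\qquad\frac{|\bar\psi|}\zeta+|\partial_\zeta\bar\psi|\le C|\bar w|\Log\zeta.
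\end{equation}
By \eqref{scale}, $[G_\zeta\bar\psi]\in\LL$. The first identity in \eqref{psibar} shows that $(D^1,X^1)=(0,\bar X)$ solves \eqref{var} with input $G_\zeta\bar\psi$.

The pair $(v,\bar\psi)$ need not be a direction, but $(v,\psi^i)$ is one for
\[
\psi_s^i(\zeta)=\bar\psi_s(\zeta)\,\chi\Big(\frac\zeta{i\zeta_s^*}\Big)1_{\{\Upsilon_s|\bar w_s|\le i\}}.
\]
As $i\to\infty$, dominated convergence gives $[G_\zeta(\psi^i-\bar\psi)]\to0$ in $L^4(\PP)$. By \eqref{Rbound}, $\mathcal I(v,G_\zeta\psi^i)\to\mathcal I(v,G_\zeta\bar\psi)$. The functions $\partial_\zeta\{(1-\chi_s)\psi^i\}$ converge pointwise and are bounded by $C|\bar w|\Log\zeta$. So \eqref{Kint} allows passage to the limit in the second term of \eqref{VI}.

Thus \eqref{VI} holds for $(v,\bar\psi)$. Its two clock terms add up to $\E\iint\mathcal K\,\partial_\zeta\bar\psi\,d\zeta\,ds$. After the substitution $\theta=G_s(\zeta)$, it reads
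\[
\E\Big[\int_0^\tau\Big\langle\pi_s+\int_0^\infty K_s(\theta)\,\nu_w(w_s,\theta)\,d\theta,\ \bar w_s\Big\rangle ds+\langle q_\tau,\bar X_\tau\rangle\Big]\ge0.
\]
The process $\bar X$ does not jump at atoms of $M$, so It\^o's formula gives
\[
\E\langle q_\tau,\bar X_\tau\rangle=\E\int_0^\tau\Big(-\langle H_x,\bar X\rangle+\langle q,f_w\bar w\rangle+\langle k,\sigma_w\bar w\rangle+\int\langle R,b_w\bar w\rangle\,d\Pi\Big)ds.
\]
On substitution the terms in $\bar X$ cancel, leaving $\E\int_0^\tau\langle H_v(s),v_s\rangle\,ds\ge0$.

For $v_0\in\mathcal U$ and $i\ge1$, take $v=(v_0-u)1_O$ with
\[
O=\{s\le\tau,\ |u_s|\le i,\ \langle H_v(s),v_0-u_s\rangle<0\}.
\]
It follows that $O$ is null. Letting $i\to\infty$ and letting $v_0$ run through a countable dense subset of $\mathcal U$ proves \eqref{mp}. The last assertion holds because $dE_t$ is the image of $ds$ under $s\mapsto D_{s-}$.
\end{proof}

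\begin{Remark}
If $\nu(w,\theta)=\alpha\theta^{-1-\alpha}/\Gamma(1-\alpha)$, then $D$ is an $\alpha$-stable subordinator independent of $(B,N)$. The last term of \eqref{H} then drops out of $H_x$ and $H_v$, and \eqref{mp} becomes the necessary condition of \cite[Theorem 3.1]{CYC}, under the present hypotheses. The $\tilde M$-integrals in \eqref{bwd} and \eqref{q} remain, because our filtration does not reveal the clock at time zero.
\end{Remark}

\section{Application to a cash management problem}

We adapt the cash management model of \cite[Section 4]{CYC}. To obtain explicit formulas, we omit its linear state terms and take a constant benchmark. In exchange, the firm also chooses the order of its business clock. The control is $v=(v^1,v^2)\in\mathcal U=\R\times[\alpha_0,\alpha_1]$, with $0<\alpha_0<\alpha_1<1$. Here $v^1$ is the rate of capital injection, and
\[
\nu(w,\theta)=\nu_{v^2}(\theta),\qquad\nu_a(\theta)=\frac{a\,\theta^{-1-a}}{\Gamma(1-a)}.
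\]
The cash position and the utility satisfy
\begin{equation}\label{cash}
\begin{cases}
d\mathsf X_t=\mathsf v_t^1\big(\beta_1\,dE_t+\sigma_0\,dB_{E_t}+\int\eta(z)\,\tilde N(dE_t,dz)\big),\\
-d\mathsf Y_t=\beta_2\mathsf v_t^1\,dE_t-\mathsf A_t\,dB_{E_t}-\int\mathsf r_t(z)\,\tilde N(dE_t,dz)-d\mathsf L_t,\\
\mathsf X_0=x_0,\qquad\mathsf Y_T=\mathsf X_T,
\end{cases}
\end{equation}
where $n=m=d=1$, $\beta_1,\beta_2>0$, $\sigma_0\in\R$ and $\eta\in L^2(\Pi)\cap L^\infty(\Pi)$. Fix a benchmark $\kappa_0\ge0$.

\begin{Problem}\label{cashprob}
Minimize $J(v)=\frac12\E\int_0^T(\mathsf v_t^1-\kappa_0)^2\,dE_t-\mathsf Y_0$ over $\mathcal U_{ad}$.
\end{Problem}

Assumptions \ref{A1} and \ref{A2} hold. The component $v^2$ enters the Hamiltonian only through the new term \eqref{newterm}. Put $\bar\beta=\beta_1+\beta_2$ and $\delta=\alpha_1-\alpha_0$.

\begin{Proposition}
The following hold for Problem \ref{cashprob}.

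(i) Every optimal control satisfies $u^1=\kappa_0+\bar\beta$, $ds\otimes\PP$-a.e.\ on $[0,\tau]$.

(ii) If a control with constant order $u^2\equiv\alpha$ is optimal, then $\alpha=\alpha_0$ and $T\le e^{-\gamma_{\rm E}}$.

(iii) If $T\le\Gamma(1-\delta)^{-1/\delta}$, then $u\equiv(\kappa_0+\bar\beta,\alpha_0)$ is optimal.
\end{Proposition}

\begin{proof}
(i) The adjoint equations give $p\equiv1$, $q\equiv-1$, $k=0$ and $R=0$. Hence
\[
H=\tfrac12(v^1-\kappa_0)^2-\bar\beta v^1+\int_0^\infty K_s(\theta)\,\nu_{v^2}(\theta)\,d\theta,
\]
and \eqref{mp} gives the claim.

(ii) Let $F_\alpha(x)=(x^+)^\alpha/\Gamma(1+\alpha)$. For $x>0$, Fubini's theorem and the beta integral give
\begin{equation}\label{frac}
\int_0^\infty[F_\alpha(x)-F_\alpha(x-\theta)]\,\nu_a(\theta)\,d\theta=\int_0^x\frac{(x-\theta)^{\alpha-1}\theta^{-a}}{\Gamma(\alpha)\Gamma(1-a)}\,d\theta=\frac{x^{\alpha-a}}{\Gamma(1+\alpha-a)}.
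\end{equation}
Taking $a=\alpha$ shows that $s+F_\alpha(T-D_s)$ is a martingale on $[0,\tau]$. It therefore equals $\E[\tau|\F_s]$ there. By (i), $\mathcal C=\frac12\bar\beta^2\tau$ and $Y_s=X_s+\bar\beta(\kappa_0+\bar\beta)F_\alpha(T-D_s)$. With $c_*=\bar\beta\kappa_0+\frac12\bar\beta^2>0$, definition \eqref{K} gives
\[
K_s(\theta)=c_*\,[F_\alpha(Q_s)-F_\alpha(Q_s-\theta)].
\]
Differentiate \eqref{frac} in $a$ at $a=\alpha$, and use $\Gamma'(1)=-\gamma_{\rm E}$. Condition \eqref{mp} becomes
\[
-(\log Q_s+\gamma_{\rm E})(a-\alpha)\ge0\qquad\text{for all }a\in[\alpha_0,\alpha_1].
\]
The expected occupation measure of $Q$ has the positive density $(T-x)^{\alpha-1}/\Gamma(\alpha)$ on $(0,T)$. So the inequality holds with $Q_s$ replaced by almost any $x\in(0,T)$. Small $x$ force $\alpha=\alpha_0$. Taking $a=\alpha_1$ and $x\uparrow T$ then gives $T\le e^{-\gamma_{\rm E}}$.

(iii) For any admissible control,
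\[
J(v)=-x_0+\E\int_0^\tau\Big(\tfrac12(v_s^1-\kappa_0)^2-\bar\beta v_s^1\Big)ds\ge-x_0-c_*\E\tau.
\]
The function $\delta'\mapsto\log\Gamma(1-\delta')$ is convex and vanishes at $0$. The bound on $T$ thus implies $x^{-\delta'}\ge\Gamma(1-\delta')$ for $0<x\le T$ and $0\le\delta'\le\delta$. Sum the jumps of $F_{\alpha_0}(T-D_s)$ over $[0,\tau]$ and compensate. By \eqref{frac},
\[
F_{\alpha_0}(T)=\E\int_0^\tau\frac{Q_s^{\alpha_0-v_s^2}}{\Gamma(1+\alpha_0-v_s^2)}\,ds\ge\E\tau.
\]
Both inequalities are equalities for the stated control.
\end{proof}

The threshold in (iii) tends to $e^{-\gamma_{\rm E}}$ as $\delta\downarrow0$. Hence the constant in (ii) is the smallest one valid for all intervals $[\alpha_0,\alpha_1]$. Also, the least cost among controls of constant order is attained, because $\alpha\mapsto F_\alpha(T)$ is continuous. For $T>e^{-\gamma_{\rm E}}$, part (ii) therefore shows that some admissible control does strictly better than every control with a fixed stable clock of order in $[\alpha_0,\alpha_1]$.

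\end{document}
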